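# Minimax Optimal Q-Learning With Linear Function Approximation for Stopping, Inventory and Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning with linear function approximation can diverge. Optimal stopping is the classical control problem for which it converges with arbitrary features. We show that the same holds for the control of a single stock with concave rewards and exogenous uncertainty, provided that one learns the *marginal* value of each unit. This class includes swing options, single-leg revenue management, lost-sales inventory control and energy storage. We then determine, up to logarithms, how much data these problems require. A polynomial-time temporal difference algorithm has regret $\tilde O(W\sqrt{dn})+O(\sqrt{nW\mathcal A})$ over $n$ episodes. Here $d$ is the number of features, $W$ measures the volume of stock handled in an episode, and $\mathcal A$ is the total squared approximation error of the features. Both terms are necessary. The bound has no further dependence on the episode length, the mixing time or the number of states, and the features need not be closed under Bellman backups. For discounted optimal stopping, it reduces the factor between approximation error and policy loss from order $(1-\gamma)^{-1}$ to order $(1-\gamma)^{-1/2}$.

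## 1 Introduction

Q-learning carries temporal difference learning (TD) from prediction over to control. With linear function approximation it may diverge (Baird, 1995), and the difficulty is not confined to one algorithm. Even when the optimal value function is exactly linear in the features, general Markov decision processes can be statistically and computationally intractable (Weisz et al., 2021; Kane et al., 2022). Efficient algorithms therefore tend to assume that the span of the features is closed under Bellman backups.

Tsitsiklis and Van Roy (1999) found that optimal stopping needs no such assumption, and Bhandari, Russo and Singal (2018) turned their convergence theorem into finite time bounds. Two questions remain. Is stopping an isolated case? And how much data does it take to make good *decisions*? The existing bounds control value predictions, and converting them into guarantees for a policy costs several powers of the horizon. One would like to know whether that cost belongs to the problem or to the method.

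### 1.1 Contributions

This paper shows that learning to manage one stock has *the same data requirements as linear regression*, up to logarithms.

- *A class of control problems on which Q-learning is stable:* In terms of marginal values, the Bellman backup of a concave stock control problem is a sorting operation. Sorting does not expand Euclidean distances, so the projected Bellman operator is a contraction for any features (Theorem 1). Optimal stopping is the case of one unit.

- *Horizon-free guarantees for decisions:* Accurate predictions do not suffice, because a greedy policy can repeat a small error at every step. We insert a proximal step between prediction and action. The regret is then bounded by the very quantity that TD updates control (Lemma 4). This gives a dimension-free bound for a first-order algorithm (Theorem 2) and our main result, a $\sqrt{dn}$ bound for a second-order algorithm (Theorem 3).

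- *Matching lower bounds:* Both statistical rates and the approximation term are optimal in the worst case, up to the logarithms in Theorem 3 (Theorem 4).

### 1.2 Related Literature

**Non-asymptotic analysis of TD:** Srikant and Ying (2019) removed the projection step used by Bhandari et al. (2018). Lee and Orabona (2026) obtain robust and fast rates under Markov noise with a single step-size. Kobeissi and Berthier (2026) obtain a fast rate that is free of the feature conditioning under i.i.d. noise. These results concern the evaluation of a fixed policy.

**Regression methods for optimal stopping:** Error bounds for the method of Longstaff and Schwartz (2001), such as those of Egloff (2005), deteriorate with the number of exercise dates. In the discounted problem, Tsitsiklis and Van Roy (1999) bound the loss of the limiting policy by order $(1-\gamma)^{-3/2}$ times the approximation error. Van Roy (2010) obtains order $(1-\gamma)^{-1}$. Desai et al. (2012) reach order $(1-\gamma)^{-1/2}$, but for an upper bound on the optimal value rather than for a policy.

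Chen and Goldberg (2018) and Cetin et al. (2025) dispense with features by using a simulator that can be restarted from any history. We only observe trajectories.

**Marginal values:** The sorted structure of marginal values goes back to Derman et al. (1972). Meinshausen and Hambly (2004) use marginal values to price multiple-exercise options. Nascimento and Powell (2013) prove convergence of a method that learns them for scalar storage, using a lookup table over exogenous states. We know of no earlier convergence result for this class with arbitrary features.

**Analysis of related algorithms:** Jiang and Agarwal (2018) asked whether long horizons make learning harder when total reward is bounded. With exogenous uncertainty, any policy can be replayed on past data (Sinclair et al., 2023), so one could search over all greedy policies. That search is a nonconvex problem, which our algorithm avoids.

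We borrow several tools. Telescoping squared errors along a trajectory appears in Schapire and Warmuth (1996) and Ollivier (2018). The second-order update is the online Newton step of Hazan et al. (2007), with the projection of Luo et al. (2016). Interleaving two learners is the method of Weinberger and Ordentlich (2002) for delayed feedback. The proximal step is a form of pessimism, in the spirit of Kumar et al. (2020), and history-dependent update weights are used in emphatic TD (Sutton et al., 2016).

## 2 Problem formulation

**Stock control.** An exogenous Markov chain $(s_t)$ moves on a finite set $\mathcal S$ until it reaches a terminal state $\partial$, at an almost surely finite time $N$. The size of $\mathcal S$ appears in no bound, so a state may encode a whole history.

The controller holds a stock $x\in\{0,\dots,k\}$. Each state $s$ specifies:

- a number $a(s)\ge 0$ of arriving units;
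- offers $1\ge z_1(s)\ge\dots\ge z_{k+a(s)}(s)\ge 0$;
- carrying rewards $1\ge c_1(s)\ge\dots\ge c_k(s)\ge-1$, whose negative parts are holding costs.

After seeing $s$, the controller keeps $y\le\min\{k,x+a\}$ units, sells the rest, and earns
$$\sum_{i\le x+a-y}z_i(s)+\sum_{j\le y}c_j(s).$$
The next stock is $y$. Units left at time $N$ are worthless. The transition law is unknown, and the whole exogenous path is observed whatever the controller does.

**Examples.** Optimal stopping has $k=1$ and $a=0$. Swing options and single-leg revenue management have $a=0$ and general $k$. In lost-sales inventory control with zero lead time, $a$ is the order capacity. Declining to buy a unit is an offer at the purchase price, and each unit of demand is an offer at the sales price. The reward then differs from the profit by an amount that no decision affects. A lossless battery with charging limits is modeled in the same way.

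**Marginal values.** Write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $\mathbf 1_y\in\mathbb R^k$ for the vector with $y$ ones followed by zeros. Let $\mathcal K$ be the cone of nonincreasing vectors in $\mathbb R^k$. For $q\in\mathbb R^k$ define
$$G_s(x,q)=\max_y\Big\{\sum_{i\le x+a-y}z_i(s)+\langle q,\mathbf 1_y\rangle\Big\},$$
and call a maximizer *greedy* for $q$.

Sort the entries of $q$ and $z(s)$ together in decreasing order. Let $H_s(q)$ be the first $a$ entries and $F_s(q)\in\mathcal K$ the next $k$. Put $F_\partial=0$. When $q\in\mathcal K$, the maximum above collects the $x+a$ largest entries, so
$$G_s(x,q)=\langle H_s(q),\mathbf 1\rangle+\langle F_s(q),\mathbf 1_x\rangle.\tag{1}$$

The optimal marginal continuation value $Q^*:\mathcal S\to\mathcal K$ solves
$$Q^*(s)=c(s)+\mathbb E\big[F_{s_1}(Q^*(s_1))\mid s_0=s\big].\tag{2}$$
A solution exists because value iteration from zero stays in $\mathcal K$, and by Lemma 1 below its $m$-th increment is $O(\mathbb P(N>m))$, which is summable. By (1) and (2), the function
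$$J^*(s,x)=G_s(x,Q^*(s))+\mathbb E_s\sum_{1\le t<N}G_{s_t}(0,Q^*(s_t))$$
satisfies Bellman's equation, so it is the optimal value. As usual, the expected loss of any policy is the expected sum of its Bellman gaps
$$\operatorname{gap}(s,x,y)=G_s(x,Q^*(s))-\sum_{i\le x+a-y}z_i(s)-\langle Q^*(s),\mathbf 1_y\rangle.\tag{3}$$
We normalize rewards so that $\|Q^*(s)\|_\infty\le1$. This is automatic when $c\le0$.

**Regret and volume.** The learner plays $n$ episodes. The initial state and stock of an episode may depend arbitrarily on the past. The regret $\operatorname{Reg}$ is the expected sum over episodes of $J^*(s_0,x_0)$ minus the reward earned. If episodes are i.i.d., the rule used in a uniformly chosen episode is a policy with expected loss $\operatorname{Reg}/n$.

The *volume* $W$ is any known number with
$$W\ge k+\max_s\mathbb E_s\sum_{t<N}\big(a(s_t)+\|c(s_t)^-\|_1\big).$$
It sets the scale of an episode's rewards. For the sale of $k$ units without holding costs, $W=k$ however long the season is. Since $J^*\le k+\mathbb E\sum_ta(s_t)$ and every policy earns at least $-\mathbb E\sum_t\|c(s_t)^-\|_1$, we always have $\operatorname{Reg}\le nW$.

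**Value function approximation.** We approximate $Q^*(s)$ by $\Phi(s)\theta$, where $\Phi(s)\in\mathbb R^{k\times d}$ has rows of norm at most one. Fix any comparator $\theta^\circ$ with $\|\theta^\circ\|\le R$, and let $\mathcal A$ be any number with
$$\mathcal A\ge\mathbb E\sum_{\text{episodes}}\sum_{t<N}\|\Phi(s_t)\theta^\circ-Q^*(s_t)\|^2 .$$
We assume nothing about the feature covariance, and $\Phi(s)\theta$ need not lie in $\mathcal K$.

## 3 Q-learning on marginal values

The algorithm does not act greedily on its forecast $p$. It first lowers the forecast for the units it is likely to keep.

**Cautious step.** Given a state $s$, a forecast $p$, a distribution $\nu$ of the current stock and $\lambda>0$, solve the convex quadratic program
$$q=\arg\min_{q'\in\mathcal K}\Big\{\tfrac12\|q'-p\|^2+\lambda\sum_x\nu(x)G_s(x,q')\Big\}.\tag{4}$$
The subdifferential of $G_s(x,\cdot)$ is the convex hull of the vectors $\mathbf 1_y$ over greedy $y$. The optimality conditions for (4) therefore supply a kernel $\kappa(y\mid x)$, supported on actions greedy for $q$, such that $\rho=\sum_{x,y}\nu(x)\kappa(y\mid x)\mathbf 1_y$ satisfies
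$$\langle v-q,\;q+\lambda\rho-p\rangle\ge0\qquad\text{for all }v\in\mathcal K.\tag{5}$$
Equivalently, $q$ is the projection of $p-\lambda\rho$ onto $\mathcal K$. The entry $\rho_j$ is the probability of keeping at least $j$ units.

**Algorithm 1.** The inputs are $\mu,\alpha>0$. Two parameter vectors $\theta^0,\theta^1$ start at zero and persist across episodes. In each episode, let $\nu_0$ be the point mass at $x_0$. For $t=0,\dots,N$:

1. If $t<N$, forecast $p_t=\Phi(s_t)\theta^{t\bmod2}$. Apply the cautious step with $\nu_t$ and $\lambda=\mu/w_t$ to obtain $q_t,\kappa_t,\rho_t$. Draw $x_{t+1}\sim\kappa_t(\cdot\mid x_t)$, and set $\nu_{t+1}=\nu_t\kappa_t$ and $v_t=F_{s_t}(q_t)$. If $t=N$, set $v_t=0$.
2. If $t\ge1$, form the TD error $\delta_{t-1}=c(s_{t-1})+v_t-q_{t-1}$. Update $\theta^{(t-1)\bmod 2}$ using $g=\alpha w_{t-1}\Phi(s_{t-1})^\top\delta_{t-1}$.

Each parameter vector receives its update before it makes its next forecast. We study two versions.

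**Gradient version.** Take $w_t=1$. The update replaces $\theta$ by the projection of $\theta+g$ onto the ball of radius $R$.

**Newton version.** For a parameter $L$, take
$$w_t=1+\min\Big\{1,\ \frac1L\sum_{i\le t-2}\|\delta_i\|^2\Big\},\tag{6}$$
where the sum is over the current episode. Each parameter vector has its own matrix $A$, initially $R^{-2}I$. The update is $A\leftarrow A+gg^\top$ followed by $\theta\leftarrow\theta+A^{-1}g$. Just before forecasting at $s_t$, the vector is projected in the norm $\|\cdot\|_A$ onto $\{\theta:\|\Phi(s_t)\theta\|_\infty\le1\}$.

Each step takes time polynomial in $d$, $k$ and $a(s_t)$. For optimal stopping the resulting rule is explicit. Draw one uniform $\omega\in[0,1]$ per episode, and stop the first time that $z_1(s_t)\ge p_t-\mu\omega/w_t$.

## 4 Convergence of mean-path Q-learning

The stability of the whole class rests on one observation.

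**Lemma 1.** *For all $s\in\mathcal S$ and $q,q'\in\mathbb R^k$,*
$$\|H_s(q)-H_s(q')\|^2+\|F_s(q)-F_s(q')\|^2\le\|q-q'\|^2 .$$

*Proof.* Sorting two vectors preserves their norms and, by the rearrangement inequality, does not decrease their inner product. It therefore does not increase their distance. Apply this to $(q,z(s))$ and $(q',z(s))$, and keep the first $a+k$ coordinates. ∎

Concavity matters here. If $k=2$ and an all-or-nothing offer $z$ for both units is accepted, the marginal values are $(q_1,z-q_1)$, and distances can grow by a factor $\sqrt2$.

To compare with the classical theory, suppose for this section that the chain never terminates, has stationary distribution $\pi$, and is discounted by $\gamma<1$. Put $\|Q\|_\pi^2=\mathbb E_\pi\|Q(s)\|^2$ and
$$(\mathcal TQ)(s)=c(s)+\gamma\,\mathbb E_s[F_{s_1}(Q(s_1))].$$
Let $Q^*$ be the fixed point of $\mathcal T$, and let $\Pi$ be the orthogonal projection onto the span of the features. The expected Q-learning update, without the cautious step, is $\bar g(\theta)=\mathbb E_\pi[\Phi^\top(\mathcal T\Phi\theta-\Phi\theta)]$.

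**Theorem 1.** *For arbitrary features, $\Pi\mathcal T$ is a $\gamma$-contraction in $\|\cdot\|_\pi$. Its fixed point $\Phi\theta^*$ satisfies*
$$\|\Phi\theta^*-Q^*\|_\pi\le\frac{\|\Pi Q^*-Q^*\|_\pi}{\sqrt{1-\gamma^2}} .$$
*The average $\bar\theta_T$ of the first $T$ iterates of $\theta_{t+1}=\theta_t+\frac{1-\gamma}{4k}\bar g(\theta_t)$ satisfies*
$$\|\Phi(\bar\theta_T-\theta^*)\|_\pi^2\le\frac{4k\|\theta_0-\theta^*\|^2}{(1-\gamma)^2T}.$$

*Proof.* Jensen's inequality, Lemma 1 and stationarity give $\|\mathcal TQ-\mathcal TQ'\|_\pi\le\gamma\|Q-Q'\|_\pi$, and $\Pi$ is nonexpansive. The first bound follows from
$$\|\Phi\theta^*-Q^*\|_\pi^2=\|\Pi\mathcal T\Phi\theta^*-\Pi\mathcal TQ^*\|_\pi^2+\|\Pi Q^*-Q^*\|_\pi^2 .$$

The rest is the argument of Bhandari et al. (2018). Write $e=\|\Phi(\theta-\theta^*)\|_\pi$. Since $\bar g(\theta^*)=0$, the contraction gives $(\theta^*-\theta)^\top\bar g(\theta)\ge(1-\gamma)e^2$ and $\|\bar g(\theta)\|\le2\sqrt k\,e$. Each step thus decreases $\|\theta-\theta^*\|^2$ by at least $(1-\gamma)^2e^2/(4k)$. Sum over the steps and use convexity. ∎

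**Why greedy actions are not enough.** Consider a stopping problem, in unnormalized units, with two equally likely i.i.d. states and the single feature $\pm1$. Let both the stopping reward and the running reward equal $-\beta$. Then $Q^*=-(1+\gamma)\beta$ and $\theta^*=0$, so the prediction error is below $2\beta$. Yet the greedy policy never stops, and it loses $\gamma\beta/(1-\gamma)$. The cautious step is designed to prevent this.

## 5 Outline of analysis

We now return to the episodic model.

**From TD errors to regret:** Section 6 shows that the regret is small whenever the TD errors have little correlation with the direction from the forecast to the comparator. The inequality also leaves two nonnegative terms to spare.

**Gradient version:** Section 7 bounds this correlation as one does for online gradient descent. One spare term absorbs the part of the squared TD errors that could grow with the episode length.

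**Newton version:** In Section 8, the remaining error is a product of squared TD errors and squared prediction errors. The weights (6) grow just fast enough for the two spare terms to absorb it.

**Lower bounds and extensions:** Section 9 proves optimality. Section 10 treats a single discounted trajectory and nonlinear function classes.

## 6 From TD errors to regret

Within an episode, write $c_t=c(s_t)$, $a_t=a(s_t)$, $Q_t=Q^*(s_t)$ and $V_t=F_{s_t}(Q_t)$. Define
$$\Delta_t=q_t-Q_t,\qquad\Delta'_t=v_t-V_t,\qquad\Delta^\circ_t=H_{s_t}(q_t)-H_{s_t}(Q_t),\qquad\varepsilon_t=\Delta_t-\Delta'_{t+1},$$
all taken to be zero for $t\ge N$. Lemma 1 says that
$$\|\Delta_t^\circ\|^2+\|\Delta_t'\|^2\le\|\Delta_t\|^2.\tag{7}$$
The TD error splits as
$$\delta_t=\xi_t-\varepsilon_t,\qquad\xi_t=c_t+V_{t+1}-Q_t .\tag{8}$$
By (2), $\xi_t$ has mean zero given everything known at time $t$.

Sums over $t$ run over $0\le t<N$. All summands below are bounded and $\mathbb EN<\infty$, so sums of martingale differences have mean zero.

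The total variance of the noise depends on the volume and not on the length of the episode. The next two lemmas are proved in Appendix A.

**Lemma 2.** *From any initial state, $Y=\sum_t\|\xi_t\|^2$ satisfies $\mathbb EY\le2W$.*

**Lemma 3.** *For every integer $m\ge1$, $\mathbb E(Y-5Wm)^+\le2W\,2^{-m}$.*

Now put $f_t=\Phi(s_t)\theta^\circ$ and $b_t=f_t-Q_t$, and define
$$h_t=f_t-q_t-\frac{\mu}{w_t}\rho_t=b_t-\Delta_t-\frac\mu{w_t}\rho_t .$$
Since $c_t+v_{t+1}\in\mathcal K$, condition (5) gives
$$\langle\delta_t,f_t-p_t\rangle=\langle\delta_t,h_t\rangle+P_t,\qquad P_t:=\Big\langle\delta_t,\,q_t+\frac\mu{w_t}\rho_t-p_t\Big\rangle\ge0.\tag{9}$$

**Lemma 4 (Key inequality).** *Suppose the forecasts are bounded and adapted, and the weights are adapted with $1=w_0\le w_1\le\dots\le2$. Conditional on the history at the start of an episode, its expected loss $\ell$ satisfies*
$$\mu\ell+\mathbb E\sum_t\Big[\frac{w_{t+1}-w_t}2\|\Delta'_{t+1}\|^2+\frac14\|\varepsilon_t\|^2\Big]\le\mathbb E\sum_tw_t\langle\delta_t,h_t\rangle+\frac{\mu^2W}2+2\,\mathbb E\sum_t\|b_t\|^2 .$$

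*Proof.* There are three steps.

*Step 1: Telescope the Bellman gaps.* Within the episode, $q_t$ and $\kappa_t$ do not depend on the sampled actions. So $x_t$ has law $\nu_t$ given the exogenous path. Put $\rho_{-1}=\mathbf 1_{x_0}$, so that $\mathbf 1_{x_t}$ has conditional mean $\rho_{t-1}$.

Because $x_{t+1}$ is greedy for $q_t$, the gap (3) at time $t$ equals
$$G_{s_t}(x_t,Q_t)-G_{s_t}(x_t,q_t)+\langle\Delta_t,\mathbf 1_{x_{t+1}}\rangle .$$
By (1), its mean given the exogenous path is
$$\overline{\operatorname{gap}}_t=-\langle\Delta^\circ_t,\mathbf 1\rangle-\langle\Delta'_t,\rho_{t-1}\rangle+\langle\Delta_t,\rho_t\rangle.$$
Therefore
$$\sum_t\overline{\operatorname{gap}}_t=\sum_t\langle\varepsilon_t,\rho_t\rangle-\langle\Delta'_0,\rho_{-1}\rangle-\sum_t\langle\Delta^\circ_t,\mathbf 1\rangle .$$
The vector $\Delta^\circ_t$ has $a_t$ coordinates, and $\|\rho_{-1}\|^2\le k$. Young's inequality gives
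$$\mu\sum_t\overline{\operatorname{gap}}_t\le\mu\sum_t\langle\varepsilon_t,\rho_t\rangle+\frac12\|\Delta_0'\|^2+\frac12\sum_t\|\Delta_t^\circ\|^2+\frac{\mu^2}2\Big(k+\sum_ta_t\Big).\tag{10}$$

*Step 2: Telescope the squared errors.* By the definition of $\varepsilon_t$ and (7),
$$2\langle\varepsilon_t,\Delta_t\rangle=\|\Delta_t\|^2-\|\Delta'_{t+1}\|^2+\|\varepsilon_t\|^2\ge\|\Delta_t^\circ\|^2+\|\Delta_t'\|^2-\|\Delta'_{t+1}\|^2+\|\varepsilon_t\|^2 .$$
Multiply by $w_t/2$ and sum by parts, using $\Delta'_N=0$:
$$\sum_tw_t\langle\varepsilon_t,\Delta_t\rangle\ge\frac12\|\Delta'_0\|^2+\frac12\sum_t\Big[\|\Delta_t^\circ\|^2+(w_{t+1}-w_t)\|\Delta'_{t+1}\|^2+w_t\|\varepsilon_t\|^2\Big].\tag{11}$$

*Step 3: Combine terms.* The vector $w_th_t$ is known at time $t$. By (8),
$$\mathbb E\sum_tw_t\langle\delta_t,h_t\rangle=\mathbb E\sum_t\big[w_t\langle\varepsilon_t,\Delta_t\rangle+\mu\langle\varepsilon_t,\rho_t\rangle-w_t\langle\varepsilon_t,b_t\rangle\big].$$
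Bound the first term below by (11) and the second by (10). The terms in $\Delta_0'$ and $\Delta^\circ_t$ cancel. The claim follows from
$$w_t\big(\tfrac12\|\varepsilon_t\|^2-\langle\varepsilon_t,b_t\rangle\big)\ge\tfrac14\|\varepsilon_t\|^2-2\|b_t\|^2. \qquad ∎$$

## 7 Analysis of the gradient version

The first bound does not involve $d$. It plays the role of the robust rate of Bhandari et al. (2018), with regret in place of prediction error.

**Theorem 2.** *Let $n\ge8R^2$ and $\alpha=R/\sqrt{2knW}$. For every $\mu>0$, the gradient version satisfies*
$$\operatorname{Reg}\le\frac{n\mu W}2+\frac{2\mathcal A+3RW\sqrt n}{\mu}.$$
*With the minimizing $\mu$,*
$$\operatorname{Reg}\le W\sqrt{6R}\;n^{3/4}+2\sqrt{nW\mathcal A}.$$

*Proof.* Let $\sum$ run over all steps of all episodes. Projection onto the ball is nonexpansive, so an update from $\theta$ to $\theta_+$ satisfies
$$2\langle g,\theta^\circ-\theta\rangle\le\|\theta-\theta^\circ\|^2-\|\theta_+-\theta^\circ\|^2+\|g\|^2.$$
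Also $\|g\|^2\le\alpha^2k\|\delta_t\|^2$. Sum over the updates of both parameter vectors, and use (8) and (9):
$$\sum\langle\delta_t,h_t\rangle\le\sum\langle\delta_t,f_t-p_t\rangle\le\frac{R^2}\alpha+\alpha k\sum\big(\|\xi_t\|^2+\|\varepsilon_t\|^2\big).$$
Since $n\ge 8R^2$ and $k\le W$, we have $\alpha k\le1/4$. The terms $\|\varepsilon_t\|^2$ are therefore absorbed by the left side of Lemma 4. With Lemma 2,
$$\mu\operatorname{Reg}\le\frac{n\mu^2W}2+2\mathcal A+\frac{R^2}\alpha+2\alpha knW .$$
The last two terms sum to $2R\sqrt{2knW}\le3RW\sqrt n$. ∎

## 8 Analysis of the Newton version

### 8.1 Finite time bound

Set
$$m=\lceil\log_22n\rceil,\qquad L=10Wm,\qquad\alpha=\frac1{300L},\qquad\Gamma=m\big(1+d\log(1+nR^2)\big).$$

**Theorem 3.** *Suppose $\|\Phi(s)\theta^\circ\|_\infty\le1$ for all $s$. For every $\mu\in(0,1]$, the Newton version satisfies*
$$\operatorname{Reg}\le n\mu W+\frac{3\mathcal A+3001\,W\Gamma}\mu .$$
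*With the minimizing $\mu\in(0,1]$,*
$$\operatorname{Reg}\le110\,W\sqrt{n\Gamma}+4\sqrt{nW\mathcal A}.$$

When $Q^*$ is linear in the features, $\tilde O(d/\epsilon^2)$ episodes thus suffice for a loss of $\epsilon$ per unit of volume, whatever the episode length. Poor conditioning enters only through $\log R$.

**Remark 1.** The best $\mu$ depends on $\mathcal A$. If no bound on $\mathcal A$ is known, one can run $J=O(\log n)$ copies with $\mu=1,\frac12,\frac14,\dots$ on the same exogenous data. When episode rewards lie in an interval of length $O(W)$, choosing among the copies by exponential weights adds $O(W\sqrt{n\log J})$ to the regret.

### 8.2 Analysis

We need two lemmas. The first is the standard bound for the online Newton step, proved in Appendix A for completeness. Put $X_t=\alpha w_t\langle\delta_t,f_t-p_t\rangle$.

**Lemma 5.** *Summing over all updates of one parameter vector,*
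$$\sum(2X_t-X_t^2)\le1+d\log(1+nR^2)+\frac{4\alpha^2k}n\sum\|\delta_t\|^2 .$$

We next record some ranges. The entries of $p_t$ and $f_t$ lie in $[-1,1]$. Projection onto $\mathcal K$ replaces entries by averages of entries, so $q_t\in[-2,1]^k$. The offers are nonnegative, so $v_t\in[0,1]^k$. Hence
$$\|\delta_t\|^2\le16k,\qquad\|h_t\|^2\le9k,\qquad0\le P_t\le12k.\tag{12}$$

The second lemma explains the choice of weights.

**Lemma 6.** *In every episode,*
$$\sum_t\|\delta_t\|^2\|h_t\|^2\le5L\sum_t(w_{t+1}-w_t)\|\Delta'_{t+1}\|^2+178k\sum_t\|\varepsilon_t\|^2+80k\sum_t\|b_t\|^2+5Lk\mu^2+9k(2Y-L)^+ .$$

*Proof.* Let $e_t=L(w_{t+2}-w_{t+1})$. By (6), $0\le e_t\le\|\delta_t\|^2$ and $\sum_te_t\le L$. By (8),
$$\sum_t\big(\|\delta_t\|^2-e_t\big)=\Big(\sum_t\|\delta_t\|^2-L\Big)^+\le2\sum_t\|\varepsilon_t\|^2+(2Y-L)^+ .$$
On this part of the sum we use $\|h_t\|^2\le9k$.

For the rest, (7) gives
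$$\|\Delta_t\|\le\|\varepsilon_t\|+\|\Delta_{t+1}\|\le\|\varepsilon_t\|+\|\varepsilon_{t+1}\|+\|\Delta'_{t+2}\|.$$
Therefore
$$\|h_t\|^2\le5\big(\|b_t\|^2+\|\varepsilon_t\|^2+\|\varepsilon_{t+1}\|^2+k\mu^2+\|\Delta'_{t+2}\|^2\big).$$
Multiply by $e_t$ and sum. Use $e_t\le16k$ for the first three terms, $\sum_te_t\le L$ for the fourth, and the definition of $e_t$ for the last. ∎

### 8.3 Completing the proof of Theorem 3

By (9), $X_t=\alpha w_t(\langle\delta_t,h_t\rangle+P_t)$. Since $k\le L/10$, we have $\alpha k\le1/3000$, and (12) gives $0\le\alpha w_tP_t\le1$. Hence
$$2X_t-X_t^2\ge2\alpha w_t\langle\delta_t,h_t\rangle-2\alpha^2w_t^2\langle\delta_t,h_t\rangle^2\ge2\alpha w_t\langle\delta_t,h_t\rangle-8\alpha^2\|\delta_t\|^2\|h_t\|^2 .$$
Apply Lemma 5 to both parameter vectors and divide by $2\alpha$. With sums over all steps of all episodes,
$$\sum w_t\langle\delta_t,h_t\rangle\le3000\,W\Gamma+4\alpha\sum\|\delta_t\|^2\|h_t\|^2+\frac{4\alpha k}n\sum\big(\|\xi_t\|^2+\|\varepsilon_t\|^2\big).$$

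Insert Lemma 6, take expectations, and compare with Lemma 4 summed over episodes.

- The coefficient of $(w_{t+1}-w_t)\|\Delta'_{t+1}\|^2$ is $20\alpha L<\frac12$, and that of $\|\varepsilon_t\|^2$ is at most $716\alpha k<\frac14$. The left side of Lemma 4 absorbs both.
- The terms in $b_t$ contribute at most $320\alpha k\mathcal A\le\mathcal A$.
- The terms in $\mu$ contribute $20\alpha Lnk\mu^2\le n\mu^2W/2$.
- Lemma 3 gives $\mathbb E(2Y-L)^+\le2W/n$. Together with Lemma 2, the noise terms contribute at most $80\alpha kW\le W\Gamma$.

Thus $\mu\operatorname{Reg}\le n\mu^2W+3\mathcal A+3001\,W\Gamma$, which is the first claim.

Let $M=3\mathcal A+3001\,W\Gamma$. If $M\le nW$, the choice $\mu=\sqrt{M/(nW)}$ gives $\operatorname{Reg}\le2\sqrt{nWM}$. Otherwise the same bound follows from $\operatorname{Reg}\le nW$. This implies the second claim. ∎

## 9 Lower bounds

**Theorem 4.** *For every $k$, every $n$ and every learning algorithm, there are instances with i.i.d. episodes and $W=3k/2$ on which the following hold.*

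*(a) For any $d\le n$, there is one with $d$ features, $R=\sqrt d$, $\mathcal A=0$ and $\operatorname{Reg}\ge k\sqrt{dn}/23$.*

*(b) For any $1\le R\le\sqrt n$, there is one with $\mathcal A=0$ and $\operatorname{Reg}\ge k\sqrt R\,n^{3/4}/23$.*

*(c) For any $\mathcal A\le nk/16$, there is one with $\theta^\circ=0$ and $\operatorname{Reg}\ge\sqrt{nk\mathcal A}/4$.*

*Proof.* We use Assouad's method. Fix an integer $M$, signs $\sigma\in\{\pm1\}^M$, and $0\le\beta\le1/4$ with $\beta^2n/M\le1/32$.

An episode starts with $k$ units in a uniformly random state $i\in\{1,\dots,M\}$. There all offers are zero and $c=-\frac12\mathbf 1$. In the next state $c=0$, and the offers are all one with probability $\frac12+\sigma_i\beta$ and all zero otherwise. The episode then ends. No units arrive.

Thus $Q^*(i)=\sigma_i\beta\mathbf 1$, and $Q^*=0$ at the second step. Keeping $y$ units at state $i$ has gap $\beta(k-y)$ if $\sigma_i=1$, and $\beta y$ otherwise.

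Flipping $\sigma_i$ changes the law of the earlier episodes by at most $16\beta^2n/M\le\frac12$ in relative entropy. By Pinsker's inequality, the change in total variation is at most $\frac12$. The expected gap at $i$, averaged over $\sigma_i$, is therefore at least $k\beta/4$. So some $\sigma$ has $\operatorname{Reg}\ge nk\beta/4$.

For (a) and (b), let every row of $\Phi(i)$ be the $i$-th coordinate vector, and let $\Phi=0$ at the second step. Take $\theta^\circ=\beta\sigma$ and $\beta=\sqrt{M/(32n)}$. Then $\|\theta^\circ\|=M/\sqrt{32n}$ and $\operatorname{Reg}\ge k\sqrt{Mn}/23$. Choose $M=d$ for (a), and $M=\lceil R\sqrt n\rceil$ for (b).

For (c), take $M=2n$, $\Phi=0$ and $\beta=\sqrt{\mathcal A/(nk)}$. ∎

## 10 Extensions

### 10.1 Discounted optimal stopping from a single trajectory

A discounted problem becomes episodic if, after each transition, we end the episode with probability $1-\gamma$. The next episode may begin at the state just reached, because Theorem 3 allows initial states that depend on the past. No resets are needed.

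Consider the setting of Bhandari et al. (2018). The chain is stationary with distribution $\pi$. The running reward $u$ and the stopping reward $U$ are bounded by $r_{\max}$, the features satisfy $\|\phi(s)\|\le1$, and
$$Q^*(s)=u(s)+\gamma\,\mathbb E_s\max\{U(s_1),Q^*(s_1)\}.$$

**Corollary 1.** *Fix any $\theta$ and any $B\ge\max\{r_{\max}/(1-\gamma),\ \max_s|\phi(s)^\top\theta|\}$. On a single trajectory of expected length $n/(1-\gamma)$, the Newton version, tuned as in Theorem 3, achieves*
$$\frac{\operatorname{Reg}}n\le\frac{4\,\|\phi^\top\theta-Q^*\|_\pi}{\sqrt{1-\gamma}}+220\,B\sqrt{\frac\Gamma n},$$
*where $\Gamma$ is computed with $d+1$ features and $R=1+\|\theta\|/B$.*

*Proof.* Take $k=1$, $a=0$, and
$$z=\frac{U+B}{2B},\qquad c=\frac{u+(1-\gamma)B}{2B}\ge0.$$
Then $W=1$, and the solution of (2) is $(Q^*+B)/(2B)$. Use the features $(\phi,1)/\sqrt2$ and the comparator that represents $(\phi^\top\theta+B)/(2B)$. The episode boundaries are independent of the chain, so we may take
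$$\mathcal A=\frac{n\|\phi^\top\theta-Q^*\|_\pi^2}{4B^2(1-\gamma)}.$$
Apply Theorem 3 and multiply by $2B$. ∎

No mixing time appears. The example in Section 4 shows that the greedy policy at the limit point of Q-learning cannot achieve the factor $(1-\gamma)^{-1/2}$.

### 10.2 Nonlinear function classes

Linearity was used only in Lemma 5. Let $\mathcal G$ be any finite class of functions from $\mathcal S$ to $[-1,1]^k$, and define $\mathcal A$ using any member of $\mathcal G$ in place of $\Phi\theta^\circ$.

**Corollary 2.** *The bounds of Theorem 3 are achievable with $\Gamma=m(1+4\log|\mathcal G|)$.*

*Proof.* Replace each parameter vector by weights $K(f)$ on $\mathcal G$, initially one. Forecast the weighted mean $p_t$ of the vectors $f(s_t)$. Update by
$$K(f)\leftarrow K(f)\big(1+X_t(f)/2\big),\qquad X_t(f)=\alpha w_t\langle\delta_t,f(s_t)-p_t\rangle\in[-1,1].$$
The total weight remains $|\mathcal G|$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, every $f$ satisfies $\sum(2X_t(f)-X_t(f)^2)\le4\log|\mathcal G|$. Use this in place of Lemma 5. ∎

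This version takes time proportional to $|\mathcal G|$ per step.

## 11 Conclusions

The good behavior of Q-learning in optimal stopping comes from the fact that its Bellman backup is a sort, and this property is shared by concave problems with a single stock. For this class, a TD method with a cautious action rule attains the minimax regret up to logarithms. It needs only a good approximation of the optimal marginal values.

Several questions are left open. Lemma 1 uses both concavity and the fact that there is one stock, so fixed ordering costs and networks of resources are not covered. The algorithm sees the whole exogenous path, which excludes censored demand. Our policies are randomized and history dependent, and we do not know whether a stationary rule with the same guarantee can be learned efficiently. Finally, the constants in Theorem 3 have not been optimized.

## A Proofs of supporting lemmas

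**Proof of Lemma 2.** We have $V_t\in[0,1]^k$. Let $\bar V_t=\mathbb E[V_{t+1}\mid s_t]=Q_t-c_t$, so that $\xi_t=V_{t+1}-\bar V_t$.

The $j$-th entry of $V_t$ is the $(a_t+j)$-th largest entry of a list that contains $Q_t$. Hence $V_{t,j}\ge Q_{t,a_t+j}^+$ whenever $a_t+j\le k$, and
$$\|\mathbf 1-V_t\|^2\le\|\mathbf 1-Q_t^+\|^2+a_t\le\|\mathbf 1-\bar V_t\|^2+2\|c_t^-\|_1+a_t .$$
The second inequality holds because $\mathbf 1-Q_t^+\le\mathbf 1-\bar V_t+c_t^-$, and both $\mathbf 1-Q_t^+$ and $\mathbf 1-\bar V_t$ lie in $[0,1]^k$. It follows that
$$\begin{aligned}\mathbb E[\|\xi_t\|^2\mid s_t]&=\mathbb E[\|\mathbf 1-V_{t+1}\|^2\mid s_t]-\|\mathbf 1-\bar V_t\|^2\\&\le\mathbb E[\|\mathbf 1-V_{t+1}\|^2\mid s_t]-\|\mathbf 1-V_t\|^2+a_t+2\|c_t^-\|_1 .\end{aligned}$$
Summing over $t$ gives $\mathbb EY\le k+2(W-k)\le2W$. ∎

**Proof of Lemma 3.** Divide the episode into blocks, closing a block as soon as its sum of $\|\xi_t\|^2$ exceeds $4W$. Since $\|\xi_t\|^2\le k\le W$, every block has sum at most $5W$.

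By Lemma 2, Markov's inequality and the strong Markov property, the probability that $m$ blocks close is at most $2^{-m}$. If fewer close, then $Y\le5Wm$. Otherwise $(Y-5Wm)^+$ is at most the sum remaining after the $m$-th block, which has conditional mean at most $2W$. ∎

**Proof of Lemma 5.** Let $\theta$ be the vector that made the forecast $p_t$, so that $X_t=\langle g,\theta^\circ-\theta\rangle$. With $A_+=A+gg^\top$ and $\theta_+=\theta+A_+^{-1}g$,
$$\|\theta_+-\theta^\circ\|_{A_+}^2=\|\theta-\theta^\circ\|_A^2+X_t^2-2X_t+g^\top A_+^{-1}g .$$
The projections do not increase the distance to $\theta^\circ$, because $\theta^\circ$ lies in every constraint set. The initial squared distance is at most one. Moreover,
$$g^\top A_+^{-1}g=1-\frac{\det A}{\det A_+}\le\log\frac{\det A_+}{\det A}.$$
Sum over the updates, and bound the final determinant by the arithmetic–geometric mean inequality:
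$$\sum(2X_t-X_t^2)\le1+d\log\Big(1+\frac{R^2}d\sum\|g\|^2\Big).$$
Finally, use $\log(1+R^2x)\le\log(1+nR^2)+x/n$ for $x\ge0$, together with $\|g\|^2\le4\alpha^2k\|\delta_t\|^2$. ∎
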